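\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Learning Networks from Wide-Sense Stationary Processes\\ without Condition Number Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network obeying a linear conservation law, latent injections $X_t$ and observed potentials $Y_t$ satisfy $X_t=L^\ast Y_t$, where the $p\times p$ Laplacian $L^\ast$ encodes the edges. Rayas, Cheng, Anguluri, Deka and Dasarathy gave conditions for learning $L^\ast$ from the potentials when $X_t$ is stationary with known spectral density. They assume mutual incoherence and short-range dependence, and their sample size grows polynomially with $\|(L^\ast)^{-1}\|_2$. For a network grounded at one node, it exceeds $p$.

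We remove all three restrictions. For every invertible Laplacian of bounded degree, however ill-conditioned, a semidefinite programming estimator attains the element-wise rate $\sqrt{\log p/n}$, in place of $(\log p/n)^{1/3}$. It recovers edges of relative weight $\beta$ from $O(\beta^{-2}\log p)$ samples, and we prove a matching lower bound. The injections may be correlated across nodes and may have long memory. When they are uncorrelated across nodes, our sample size is optimal for every degree $d$ up to a factor $\log^6(2d)$. We also give a scale-free guarantee for networks whose weights span arbitrarily many orders of magnitude.
\end{abstract}

\section{Introduction}

Power grids, pipelines and many other networked systems carry flows that are conserved at each node. When the flows are linear in potential differences, injections and potentials obey the balance equation $X_t=L^\ast Y_t$. Potentials are often measured while injections are not. This leads to the following problem, posed by Rayas et al.~\cite{source}.

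\smallskip
\noindent\textbf{Structure learning problem:} \emph{The injections form a wide-sense stationary (WSS) process whose spectral density $f_X$ is known. From $Y_1,\dots,Y_n$ alone, estimate $L^\ast$ and find its edges.}
\smallskip

Theorem 1 of \cite{source} treats Gaussian injections using an $\ell_1$-regularized Whittle likelihood. It asks for $n=\Omega(d^3\log p)$ samples, where $d$ is the degree and several model-dependent quantities are regarded as constants. Three obstacles limit its reach.
\begin{enumerate}[label=\roman*)]
\item \emph{Laplacians are ill-conditioned.} Normalize $\max_iL^\ast_{ii}=1$. The bandwidth condition of that theorem forces $n\gtrsim\lambda_{\min}(L^\ast)^{-10}$.\footnote{In the notation of \cite{source}, $n\ge m\gtrsim(\nu_{f_Y}\zeta)^2$, where $\nu_A$ is the largest absolute row sum of $A$. Here $\zeta\ge\lambda_{\min}(L^\ast)^{-3}\nu_{f_X^{-1}}$ and $\nu_{f_Y}\nu_{f_X^{-1}}\ge\lambda_{\min}(L^\ast)^{-2}$.} Suppose that the network is grounded at a reference node whose edges have total weight at most one. Then $\mathbf 1^\T L^\ast\mathbf 1\le1$, so $\lambda_{\min}(L^\ast)\le1/p$. The requirement becomes $n\gtrsim p^{10}$, whatever the graph.
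\item \emph{The averaged periodogram is biased.} With bandwidth $m$, the error bound has the form $\sqrt{\log p/m}+m/n$. This is at best $(\log p/n)^{1/3}$, so edges of weight $\beta$ need order $\beta^{-3}\log p$ samples. Controlling the bias also requires summable autocovariances.
\item \emph{Incoherence is restrictive.} It is a condition on the unknown $L^\ast$ that does not follow from the conservation law.
\end{enumerate}
We show that none of these obstacles belongs to the problem itself. The only structural properties of $L^\ast$ that we use are sparsity and diagonal dominance.

\subsection{Main contributions}

In this summary, $\beta$ is the smallest edge weight when $\max_iL^\ast_{ii}\le1$. The constants depend only on the known injection spectrum, through quantities defined in Section~\ref{sec:setup}.

\smallskip
\textit{1) A convex estimator free of conditioning:} For fixed $d$, we recover every network from $O(\beta^{-2}\log p)$ samples by solving semidefinite programs of polynomial size (Theorem~\ref{thm:main}). This is optimal (Theorem~\ref{thm:lower}). We need no incoherence, no lower bound on $\lambda_{\min}(L^\ast)$, and no summability of autocovariances.

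\smallskip
\textit{2) Nearly optimal dependence on the degree:} For injections that are uncorrelated across nodes, $O(\beta^{-2}\log^6(2d)\log p)$ samples suffice for every $d$ (Theorem~\ref{thm:diag}). When $\beta\asymp1/d$, this replaces $d^3$ by $d^2\log^6(2d)$.

\smallskip
\textit{3) A scale-free guarantee:} A second estimator recovers $L^\ast_{ij}$ with an error proportional to $(L^\ast_{ii}L^\ast_{jj})^{1/2}$ (Theorem~\ref{thm:free}). It needs no bound on either end of the spectrum of $L^\ast$.

\subsection{Related work}

\subsubsection{Networks obeying conservation laws}
The closest works are \cite{source} and its i.i.d.\ predecessor \cite{rayas22}. The latter obtains the rate $\sqrt{\log p/n}$ for $n=\Omega(d^2\log p)$, again under incoherence and with constants polynomial in a norm of $(L^\ast)^{-1}$. For radial power grids, the sample bounds in \cite{deka18,park} are polynomial in the number of buses. For meshed grids, the rules in \cite{deka20} exclude short cycles.

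\subsubsection{Gaussian graphical models}
Incoherence can be avoided for well-conditioned precision matrices \cite{loh,ren}. Misra, Vuffray and Lokhov \cite{misra} removed conditioning as well, in time $p^{O(d)}$. Kelner, Koehler, Meka and Moitra \cite{kelner} did so in polynomial time for walk-summable models. These two papers motivate our question, and the normalization in Theorem~\ref{thm:free} is the one they use. Spectral precision matrices of time series are treated in \cite{deb,wsz}.

In our model, the precision matrix is $L^\ast\operatorname{Cov}(X_t)^{-1}L^\ast$, which can be dense. For white injections one could estimate $(L^\ast)^2$ and take its square root. However, the square root is only H\"older-$1/2$ near singular matrices, so this direct argument gives a dependence of $\beta^{-4}$.

\subsubsection{Matrix means and local graph algorithms}
Our estimators start from classical extremal and integral descriptions of the matrix geometric mean \cite{pw,ando,bhatia}. The constraint sets are atomic norm balls in the sense of \cite{atomic}. Lemma~\ref{lem:sparse} is a complex, non-Hermitian version of the support bound for approximate and $\ell_1$-regularized PageRank \cite{acl,fount}. Its proof tests an equation against a sign vector, as in \cite{bs}. Our lower bound adapts the single-edge ensemble of \cite{wwr}.

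\smallskip
\textit{Notation}: For a matrix $A$, the symbols $\|A\|_\infty$, $\|A\|_2$ and $\|A\|_F$ denote the element-wise maximum, operator and Frobenius norms, and $\nu_A=\max_i\sum_j|A_{ij}|$. The conjugate transpose is $\dagger$, and $\ii=\sqrt{-1}$. For $A\succeq0$ we write $\|v\|_A^2=v^\dagger Av$. The number of non-zero entries of $v$ is $\|v\|_0$, and $e_1,\dots,e_p$ is the standard basis. The letters $C,c$ denote positive computable constants that depend only on the parameter $\kappa$ of Section~\ref{sec:setup}. They may change from line to line.

\smallskip
\noindent\textbf{Organization of the paper}: Section~\ref{sec:setup} sets up the model. Section~\ref{sec:results} gives the estimators, the theorems and the supporting lemmata. Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the appendices.

\section{Preliminaries and Problem Setup}\label{sec:setup}

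\subsection{Structure learning problem}

For $p,d\ge2$, let $\cL(p,d)$ be the set of symmetric positive definite $p\times p$ matrices $L$ that have at most $d$ non-zero entries in each row and satisfy
\[
L_{ii}\ge\sum_{j\ne i}|L_{ij}|\qquad\text{for all }i.
\]
This class contains the weighted Laplacians made invertible by grounding or by shunts, which are the two options in \cite[Remark 1]{source}. Let $L^\ast\in\cL(p,d)$, and let $E$ be its support, including the diagonal.

We observe $Y_t=(L^\ast)^{-1}X_t$ for $1\le t\le n$. The process $X_t$ is centered, stationary and Gaussian, with
\[
\mathbb E[X_tX_{t-l}^\T]=\int_{-\pi}^{\pi}e^{\ii l\omega}f_X(\omega)\,d\omega .
\]
The density $f_X$ is known and positive definite almost everywhere. It need not be bounded or continuous.

\subsection{A filtered covariance without bias}

Put $g(\omega)=\lambda_{\min}(f_X(\omega))$ and $h(\omega)=\nu_{f_X(\omega)}$. For an even function $\phi$, let $T_n(\phi)$ be the $n\times n$ matrix with entries $\int_{-\pi}^{\pi} e^{\ii(t-t')\omega}\phi(\omega)\,d\omega$.

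Fix $\kappa\ge1$. The \emph{effective sample size} $N$ is the number of eigenvalues of $T_n(g)^{-1}T_n(h)$ that are at most $\kappa$. The corresponding eigenvectors give a matrix $V\in\mathbb R^{n\times N}$ with $V^\T T_n(g)V=I$ and $V^\T T_n(h)V\preceq\kappa I$. Define
\[
\widetilde Y_a=\sum_tV_{ta}Y_t,\qquad \widetilde X_a=L^\ast\widetilde Y_a,\qquad
S=\frac1N\sum_{a=1}^N\widetilde Y_a\widetilde Y_a^\T,\qquad
\Sigma=\frac1N\sum_{a=1}^N\mathbb E[\widetilde X_a\widetilde X_a^\T].
\]
The matrices $\Sigma$ and $\Theta=\Sigma^{-1}$ are known, and the identity
\[
\Sigma_Y:=\mathbb E S=(L^\ast)^{-1}\Sigma(L^\ast)^{-1}
\]
is exact. We abbreviate $\|\cdot\|_{\Sigma_Y}$ to $\|\cdot\|_Y$ and put $Z=S-\Sigma_Y$.

\begin{lemma}\label{lem:filter}
Let $\Gamma$ be the covariance matrix of $(\widetilde X_1,\dots,\widetilde X_N)$. Then $\Gamma\succeq I$, and
\begin{equation}\label{eq:P}
\Gamma\preceq\kappa I,\qquad \Sigma\succeq I,\qquad \nu_\Sigma\le\kappa.
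\end{equation}
If $f_X$ is diagonal, so is $\Sigma$. Moreover:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $h\le\kappa g$ almost everywhere, then $N=n$.
\item If $g\ge a_0>0$ on a set of measure $2\pi\theta>0$ and $\frac1{2\pi}\int h\le a_1$, then $N\ge\theta n/4$ for $\kappa=8a_1/(a_0\theta^2)$.
\end{enumerate}
\end{lemma}

The condition in (a) is unchanged when $f_X$ is multiplied by a positive scalar function, so it allows arbitrarily long memory. Part (b) allows different nodes to have different memory.

\begin{remark}[Weaker knowledge and non-Gaussian injections]
Our upper bounds use the filter only through \eqref{eq:P}. If $f_X$ is bounded, a multiple of $V=I_n$ satisfies \eqref{eq:P} for a suitable $\kappa$. It is then enough to know $\operatorname{Cov}(X_t)$ and a bound on $f_X$. Gaussianity enters the upper bounds only through the Hanson--Wright inequality. They therefore also hold for linear processes whose innovations have independent, standardized, sub-Gaussian coordinates, with constants depending on the sub-Gaussian norm.
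\end{remark}

\section{Estimators and Statistical Guarantees}\label{sec:results}

Throughout, for $0<\eta\le1$, we set
\[
(\gamma,\Lambda(\eta))=
\begin{cases}
(1,\ \log(e/\eta))&\text{if $\Sigma$ is diagonal},\\
(6\kappa,\ \eta^{-6\kappa})&\text{otherwise}.
\end{cases}
\]

\noindent\textbf{The convex estimator.} The matrix $L^\ast$ is the geometric mean of $\Sigma$ and $\Sigma_Y^{-1}$. It is therefore the largest symmetric $M$ satisfying $M\Sigma_YM\preceq\Sigma$ \cite{pw,ando}. We use an empirical form of this description, one quadratic form at a time.

The inputs are a closed convex set $\cK\subset\mathbb R^p$ and a tolerance $\delta>0$. Put
\[
t_\ast=C_1\nu_\Theta^2\,\Lambda\big(1/(8C_1d)\big)^2\,\delta,
\]
where $C_1\ge1$ is the constant in \eqref{eq:key} below. Start from $\widehat L^{(0)}=0$ and $t_0=1$. While $t_k>3t_\ast$, compute for every $u=e_i\pm e_j$ the value
\begin{equation}\label{eq:sdp}
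\begin{aligned}
q_k(u)=\max_{M=M^\T,\ F=F^\T}\quad&u^\T Mu\\
\text{subject to}\quad&MSM\preceq\Sigma+F,\quad\|F\|_\infty\le\delta,\\
&Me_1,\dots,Me_p\in\cK,\quad\|M-\widehat L^{(k)}\|_2\le2dt_k .
\end{aligned}
\end{equation}
Set $t_{k+1}=t_\ast+t_k/2$. Form the matrix with entries $\frac14[q_k(e_i+e_j)-q_k(e_i-e_j)]$, and obtain $\widehat L^{(k+1)}$ by setting to zero its entries of absolute value at most $t_{k+1}$. The last iterate is $\widehat L(\cK,\delta)$.

Our basic choice of $\cK$ is
\[
\cK_0=\operatorname{conv}\{a:\ \|a\|_0\le d,\ a^\T Sa\le2\kappa\}.
\]
This is the convex hull of at most $p^d$ ellipsoids. The first constraint in \eqref{eq:sdp} is a linear matrix inequality by Schur complementation. Hence \eqref{eq:sdp} is a semidefinite program of size $p^{O(d)}$.

\smallskip
\noindent\textbf{The scale-free estimator.} Let $A_s=\Sigma_Y+s^2\Theta$. The geometric mean also has the representation
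\begin{equation}\label{eq:integral}
L^\ast=\frac2\pi\int_0^\infty A_s^{-1}\,ds .
\end{equation}
Since $u^\T A_s^{-1}u=\max_w\{2u^\T w-w^\T A_sw\}$, we define, for a sparsity level $K$,
\[
\bar q(u)=\frac2\pi\int_0^\infty\max_{\|w\|_0\le K}\big\{2u^\T w-w^\T(S+s^2\Theta)w\big\}\,ds .
\]
Set $\bar L_{ii}=\bar q(e_i)$. For $i\ne j$, put $u_\pm=e_i/\bar L_{ii}^{1/2}\pm e_j/\bar L_{jj}^{1/2}$ and
\[
\bar L_{ij}=\tfrac14(\bar L_{ii}\bar L_{jj})^{1/2}\,[\bar q(u_+)-\bar q(u_-)].
\]

\subsection{Statement of main results}

In Theorems~\ref{thm:main}--\ref{thm:free}, $L^\ast$ is any member of $\cL(p,d)$ and $\tau\ge1$. The condition $\max_iL^\ast_{ii}\le1$ fixes the units, given an upper bound on the weighted degrees.

\subsubsection{Structure learning with correlated injections}

\begin{theorem}\label{thm:main}
Suppose that $\max_iL^\ast_{ii}\le1$ and $N\ge C\tau d\log p$. Let $\widehat L=\widehat L(\cK_0,\delta)$ with $\delta=C\sqrt{\tau d\log p/N}$, and put
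\[
t=C\nu_\Theta^2\,d^{13\kappa}\sqrt{\frac{\tau\log p}{N}} .
\]
With probability at least $1-p^{-\tau}$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\widehat L$ has no false edges, that is, $\widehat L_{E^c}=0$;
\item $\|\widehat L-L^\ast\|_\infty\le t$;
\item every entry with $|L^\ast_{ij}|>t$ is recovered with the correct sign.
\end{enumerate}
If $f_X$ is diagonal, $\nu_\Theta^2d^{13\kappa}$ can be replaced by $\sqrt d\log^2(2d)$.
\end{theorem}

The estimator solves $O(p^2\log N)$ semidefinite programs. The parameters $\kappa$ and $\nu_\Theta$ are computed from $f_X$ and do not involve the network. Row-sum norms of the spectral densities also enter the constants of \cite{source}. If the injections are independent across groups of at most $k$ nodes, then $\nu_\Theta\le\sqrt k$.

Since $\widehat L-L^\ast$ is symmetric and supported on $E$, parts (a) and (b) immediately give the following bounds.

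\begin{corollary}
On the event of Theorem~\ref{thm:main}, $\|\widehat L-L^\ast\|_F\le\sqrt{|E|}\,t$ and $\|\widehat L-L^\ast\|_2\le dt$.
\end{corollary}

\subsubsection{Structure learning with uncorrelated injections}

\begin{theorem}\label{thm:diag}
Let $f_X$ be diagonal and $\max_iL^\ast_{ii}\le1$. Suppose that every edge satisfies $|L^\ast_{ij}|\ge\beta$ for a known $\beta\in(0,1]$, and that
\[
N\ge C\tau\,\beta^{-2}\log^6(2d)\,\log p .
\]
Let $(\cK,\delta)$ be the pair constructed from the data in Appendix~\ref{app:diag}. With probability at least $1-p^{-\tau}$, the estimate $\widehat L=\widehat L(\cK,\delta)$ has exactly the signed edges of $L^\ast$, and $\|\widehat L-L^\ast\|_\infty\le\beta/2$.
\end{theorem}

The construction of $\cK$ uses $O(p\beta^{-2}\log d)$ convex programs of size $p^{O(d)}$.

\subsubsection{Structure learning without a common scale}

\begin{theorem}\label{thm:free}
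Let $0<\rho\le c$, $K=\lceil Cd\rho^{-\gamma}\rceil$ and $N\ge C\tau d\rho^{-1-\gamma}\log p$. With probability at least $1-p^{-\tau}$,
\[
|\bar L_{ij}-L^\ast_{ij}|\le C\rho\,(L^\ast_{ii}L^\ast_{jj})^{1/2}\qquad\text{for all }i,j .
\]
\end{theorem}

Suppose that every edge satisfies $|L^\ast_{ij}|\ge\beta(L^\ast_{ii}L^\ast_{jj})^{1/2}$. Taking $\rho=c\beta$ and thresholding $|\bar L_{ij}|/(\bar L_{ii}\bar L_{jj})^{1/2}$ at $\beta/2$ then recovers the graph. For uncorrelated injections this needs $N=O(d\beta^{-2}\log p)$, the order obtained in \cite{misra} for Gaussian graphical models. This estimator uses exhaustive search over supports of size $K$.

\subsubsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Fix any $f_X$ with $h\le\kappa g$ almost everywhere. Let $p\ge7$, $0<\beta\le1/4$ and $n\le(96\kappa\beta^2)^{-1}\log p$. Every estimator returns the wrong edge set with probability at least $1/2$ for some $L^\ast\in\cL(p,2)$ that has $\max_iL^\ast_{ii}\le1$ and a single edge of weight $\beta$.
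\end{theorem}

For such spectra, with $d$, $\kappa$ and $\nu_\Theta$ bounded, the sample complexity is therefore $\Theta(\beta^{-2}\log p)$. The matrices in the lower bound have condition number at most two. Thus allowing arbitrarily ill-conditioned networks costs only a constant factor.

\subsection{Outline of technical analysis}

The potentials may have huge variance, so the entries of $Z$ need not be small. We use only \emph{relative} bounds on $Z$ along sparse vectors. These do not depend on conditioning.

Every feasible point of \eqref{eq:sdp} satisfies a Lyapunov inequality for $\Delta=M-L^\ast$, with a right-hand side that is small entry by entry. The Lyapunov equation is solved by integrating the vectors
\[
y_s(u)=(\Sigma+\ii sL^\ast)^{-1}\Sigma u,\qquad s>0 .
\]
To use entry-wise information, we need approximations to these vectors with controlled $\ell_1$ norms. Diagonal dominance supplies them with bounds that are \emph{uniform in $s$}. This uniformity removes the condition number. The approximation error is a small multiple of $\|\Delta\|_2$, and the iteration contracts it away.

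For Theorem~\ref{thm:diag}, we also locate the columns of $L^\ast$ in the seminorm $\|\cdot\|_S$. This lets us shrink $\cK_0$ and remove the factor $\sqrt d$ from $\delta$.

\subsection{Sparse resolvents and supporting lemmata}

From now on we write $L$ for $L^\ast$.

\begin{lemma}[Sparse solutions with a diagonal shift]\label{lem:sparse}
Let $D$ be a complex diagonal matrix with $\im D_{jj}\ge0$. Let $s>0$, $b\in\mathbb C^p$, and let $k\ge1$ be an integer. There is a vector $z$ with $\|z\|_0\le k$ whose residual $r=b-(D+\ii sL)z$ satisfies
\[
\|r\|_2\le\frac{\|b\|_1}{\sqrt k},\qquad \|r\|_1+\sum_j(\im D_{jj})|z_j|\le\|b\|_1 .
\]
\end{lemma}

\begin{lemma}[Sparse solutions with a general shift]\label{lem:general}
For all $s>0$, $\eta\in(0,1]$ and $b\in\mathbb C^p$, there is a vector $z$ with
\[
\|z\|_0\le C\eta^{-2\gamma},\quad
\|b-(\Sigma+\ii sL)z\|_2\le\eta\|b\|_1,\quad
\|z\|_1+s\|Lz\|_1\le C\Lambda(\eta)\|b\|_1 .
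\]
\end{lemma}

\begin{lemma}[Approximate resolvents]\label{lem:approx}
Let $m_i(s)=\min\{L_{ii},1/s\}$. For every node $i$, $s>0$ and $\eta\in(0,1]$, there is a deterministic $\tilde y^i_s\in\mathbb C^p$ with
\begin{equation}\label{eq:y}
\|L(\tilde y_s^i-y_s(e_i))\|_{A_s}\le C\eta\,s\,m_i(s),\qquad \|L\tilde y_s^i\|_1\le C\Lambda(\eta)m_i(s).
\end{equation}
Moreover, $x^i_s=-s^{-1}\im\tilde y^i_s$ and $\tilde w^i_s=Lx^i_s$ satisfy
\begin{equation}\label{eq:w}
\|\tilde w_s^i\|_0\le Cd\eta^{-2\gamma},\quad
\|\tilde w_s^i-A_s^{-1}e_i\|_{A_s}\le C\eta\,m_i(s),\quad
\|x_s^i\|_1\le C\Lambda(\eta)m_i(s).
\end{equation}
These vectors can be chosen measurably in $s$.
\end{lemma}

Call a pair $(\cK,\delta)$ \emph{valid} if $\cK$ contains every column of $L$ and $\|LZa\|_\infty\le\delta$ for all $a\in\cK$. The next lemma is deterministic.

\begin{lemma}[Valid pairs suffice]\label{lem:sdp}
Suppose that $\max_iL_{ii}\le1$ and that $(\cK,\delta)$ is valid. Then $\widehat L=\widehat L(\cK,\delta)$ is symmetric and supported on $E$, and $\|\widehat L-L\|_\infty\le6t_\ast$.
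\end{lemma}

\section{Conclusion and Future Work}\label{sec:conclusion}

A bounded-degree network obeying a conservation law can be learned from its potentials at the optimal rate, regardless of incoherence and conditioning, and even under long memory.

Two limitations remain. First, for correlated injections the exponent of $d$ in Theorem~\ref{thm:main} depends on $\kappa$. When $d$ grows, that theorem does not improve the factor $d^3$ stated in \cite{source} for incoherent, well-conditioned networks. For uncorrelated injections we do improve it, but a gap of $\log^6(2d)$ to the lower bound remains. Second, our programs have size $p^{O(d)}$, whereas the program in \cite{source} has size polynomial in $p$ for all $d$. We do not know whether this cost is necessary for ill-conditioned networks.

\appendix

\section{Proofs of all technical results}

\subsection{Algebraic identities}

Let $B=\Theta^{1/2}L\Theta^{1/2}$. Then $\Sigma_Y=\Theta^{1/2}B^{-2}\Theta^{1/2}$, and
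\begin{equation}\label{eq:spectral}
y_s(u)=\Theta^{1/2}(I+\ii sB)^{-1}\Sigma^{1/2}u,\qquad
A_s^{-1}=\Sigma^{1/2}B^2(I+s^2B^2)^{-1}\Sigma^{1/2}.
\end{equation}
This gives \eqref{eq:integral}, as well as $A_s^{-1}u=-s^{-1}L\im y_s(u)$ for real $u$. Since $(\Sigma-\ii sL)\Theta(\Sigma+\ii sL)=\Sigma+s^2L\Theta L$, every $v\in\mathbb C^p$ satisfies
\begin{equation}\label{eq:energy}
\|(\Sigma+\ii sL)v\|_\Theta^2=\|v\|_\Sigma^2+s^2\|Lv\|_\Theta^2=\|Lv\|_{A_s}^2 .
\end{equation}
Finally, for real symmetric $\Delta$ and real $u$,
\begin{equation}\label{eq:lyap}
\int_0^\infty2\re\big[y_s(u)^\dagger\Delta\Theta L\,y_s(u)\big]\,ds=\pi\,u^\T\Delta u .
\end{equation}
To see this, write $\xi=\Sigma^{1/2}u$ and $\Delta'=\Theta^{1/2}\Delta\Theta^{1/2}$ in an orthonormal eigenbasis of $B$, with eigenvalues $\lambda_a>0$. The integrand equals
\[
\sum_{a,b}\frac{\xi_a\xi_b\Delta'_{ab}(\lambda_a+\lambda_b)}{(1-\ii s\lambda_a)(1+\ii s\lambda_b)}
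=\sum_{a,b}\xi_a\xi_b\Delta'_{ab}\Big[\frac{\lambda_a}{1-\ii s\lambda_a}+\frac{\lambda_b}{1+\ii s\lambda_b}\Big].
\]
The sum is real, and the real part of each bracket integrates to $\pi$.

\subsection{Proofs of Lemmas~\ref{lem:sparse}--\ref{lem:approx}}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Assume $b\ne0$. Put $t=\|b\|_1/k$ and $H=sL-\ii D$. The Hermitian part of $H$ is $sL+\im D\succ0$, so $\|I-\alpha H\|_2<1$ for small $\alpha>0$. Compose the map $z\mapsto z-\alpha(Hz+\ii b)$ with coordinate-wise complex soft thresholding at level $\alpha t$. Soft thresholding is non-expansive, so the composition is a contraction. Its fixed point satisfies
\[
Hz+t\sigma=-\ii b,\qquad |\sigma_j|\le1,\qquad \sigma_j=z_j/|z_j|\ \text{ whenever }z_j\ne0 .
\]
Multiplying by $\ii$ shows that $r=\ii t\sigma$.

Let $\sigma'_j=\sigma_j/|\sigma_j|$, with $\sigma'_j=0$ if $\sigma_j=0$. Diagonal dominance gives
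\[
\re(\sigma'^\dagger Hz)\ge\sum_j|z_j|\Big(\im D_{jj}+sL_{jj}-s\sum_{i\ne j}|L_{ij}|\Big)\ge\sum_j(\im D_{jj})|z_j| .
\]
Testing the fixed-point equation against $\sigma'$ therefore yields
\[
\sum_j(\im D_{jj})|z_j|+t\|\sigma\|_1\le\|b\|_1 .
\]
This is the second claimed inequality. It also gives $\|z\|_0\le\|\sigma\|_1\le k$ and $\|r\|_2^2\le t\|r\|_1\le\|b\|_1^2/k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Normalize $\|b\|_1=1$.

\emph{Diagonal $\Sigma$.} Let $z_k$ be given by Lemma~\ref{lem:sparse} with $D=\Sigma$. Since $\Sigma\succeq I$, we have $\|(\Sigma+\ii sL)v\|_2\ge\|v\|_2$ for all $v$. Hence $\|z_1\|_1=\|z_1\|_2\le2$ and $\|z_{2k}-z_k\|_2\le2/\sqrt k$. This difference has at most $3k$ non-zero entries, so its $\ell_1$ norm is at most $4$.

Take $z=z_k$, where $k$ is the least power of two with $k\ge\eta^{-2}$. Telescoping gives $\|z\|_1\le2+4\log_2k$. Finally, $s\|Lz\|_1\le\|b\|_1+\|r\|_1+\kappa\|z\|_1\le2+\kappa\|z\|_1$.

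\emph{General $\Sigma$.} Put $\zeta=\kappa(1+\ii)$ and $Q=(\zeta I-\Sigma)(\zeta I+\ii sL)^{-1}$, so that
\[
\Sigma+\ii sL=(I-Q)(\zeta I+\ii sL).
\]
The spectrum of $\Sigma$ lies in $[1,\kappa]$. Therefore
\[
\|Q\|_2^2\le\frac{(\kappa-1)^2+\kappa^2}{2\kappa^2}\le1-\frac1{2\kappa}.
\]
The matrix $\zeta I+\ii sL$ is diagonally dominant with margin $\kappa$, so its inverse has $\ell_1$ operator norm at most $1/\kappa$. Thus $Q$ has $\ell_1$ operator norm at most $1+\sqrt2<3$.

Let $J=\lceil4\kappa\log(2/\eta)\rceil$ and $b'=\sum_{j=0}^{J-1}Q^jb$. Then $\|Q^Jb\|_2\le\eta/2$ and $\|b'\|_1\le3^J\le C\eta^{-5\kappa}$. Apply Lemma~\ref{lem:sparse} to $b'$, with $D=\zeta I$ and $k=\lceil(4\cdot3^J/\eta)^2\rceil\le C\eta^{-12\kappa}$. The resulting $z$ and $r$ satisfy $\|r\|_2\le\eta/4$ and
\[
b-(\Sigma+\ii sL)z=b-(I-Q)(b'-r)=Q^Jb+(I-Q)r .
\]
The right-hand side has Euclidean norm at most $\eta$. Lemma~\ref{lem:sparse} also gives $\|z\|_1\le\|b'\|_1/\kappa$, and so $s\|Lz\|_1\le\|b'\|_1+\|r\|_1+|\zeta|\|z\|_1\le4\|b'\|_1$.
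\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
If $s\ge1/L_{ii}$, apply Lemma~\ref{lem:general} to $b=\Sigma e_i$ and set $\tilde y^i_s=z$. Otherwise, apply it to $b=-\ii sLe_i$ and set $\tilde y^i_s=e_i+z$. Since $\|Le_i\|_1\le2L_{ii}$, in both cases $\|b\|_1\le Csm_i(s)$. Hence
\begin{gather*}
\|\Sigma e_i-(\Sigma+\ii sL)\tilde y^i_s\|_2\le C\eta sm_i(s),\\
s^{-1}\|\im\tilde y^i_s\|_1+\|L\tilde y^i_s\|_1\le C\Lambda(\eta)m_i(s).
\end{gather*}
Now \eqref{eq:energy} and $\Theta\preceq I$ give \eqref{eq:y}. Taking imaginary parts gives \eqref{eq:w}, where we also use that $L$ has at most $d$ non-zero entries per column.

After the constants are doubled, a vector $\tilde y^i_s$ chosen for one value of $s$ works in a neighborhood of that value. We may therefore take it piecewise constant on a countable partition of $(0,\infty)$ into intervals.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sdp}}

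\emph{Step 1: a Lyapunov inequality.} Let $(M,F)$ be feasible in \eqref{eq:sdp}, and put $\Delta=M-L$. Expand $MSM$ and use $\Delta S\Delta\succeq0$ and $LS=\Sigma L^{-1}+LZ$. This gives
\[
\Sigma L^{-1}\Delta+\Delta L^{-1}\Sigma\preceq F-LZL-LZ\Delta-\Delta ZL .
\]
The columns of $L$ and $M$ lie in $\cK$. By validity, the entries of the right-hand side are at most $6\delta$ in absolute value. Evaluating both quadratic forms at $\Theta Ly$ gives
\begin{equation}\label{eq:test}
2\re\big[y^\dagger\Delta\Theta Ly\big]\le6\delta\,\nu_\Theta^2\|Ly\|_1^2\qquad\text{for all }y\in\mathbb C^p .
\end{equation}

\emph{Step 2: integration over $s$.} Let $u=e_i\pm e_j$, $y_s=y_s(u)$ and $m(s)=\min\{1,1/s\}$. Fix $\eta\in(0,1]$. Let $\tilde y_s=\tilde y^i_s\pm\tilde y^j_s$ be given by Lemma~\ref{lem:approx} at accuracy
\[
\eta_s=\eta\,m(s)^{1/(4\gamma)} .
\]
From \eqref{eq:energy}, \eqref{eq:y} and $\|L\|_2\le2$, we obtain
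\begin{gather*}
\|y_s\|_2\le C,\qquad\|\Theta Ly_s\|_2\le Cm(s),\\
\|\tilde y_s-y_s\|_2\le C\eta_s,\qquad\|\Theta L(\tilde y_s-y_s)\|_2\le C\eta_sm(s).
\end{gather*}
Apply \eqref{eq:test} to $\tilde y_s$, and then replace $\tilde y_s$ by $y_s$ on the left. The result is
\[
2\re\big[y_s^\dagger\Delta\Theta Ly_s\big]\le C\delta\nu_\Theta^2\Lambda(\eta_s)^2m(s)^2+C\eta_sm(s)\|\Delta\|_2 .
\]
For both definitions of $\Lambda$, we have $\Lambda(\eta_s)^2\le C\Lambda(\eta)^2m(s)^{-1/2}$. Also $\int_0^\infty m^{3/2}=3$ and $\int_0^\infty m^{1+1/(4\gamma)}=1+4\gamma$. By \eqref{eq:lyap}, there is a constant $C_1\ge1$, depending only on $\kappa$, such that
\begin{equation}\label{eq:key}
u^\T\Delta u\le C_1\big(\nu_\Theta^2\Lambda(\eta)^2\delta+\eta\|\Delta\|_2\big).
\end{equation}

\emph{Step 3: contraction.} We show by induction that $\widehat L^{(k)}$ is symmetric, is supported on $E$, and satisfies $\|\widehat L^{(k)}-L\|_\infty\le2t_k$. This is clear for $k=0$.

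If it holds for $k$, then $\|\widehat L^{(k)}-L\|_2\le2dt_k$. So $(M,F)=(L,LZL)$ is feasible, and every feasible $M$ has $\|\Delta\|_2\le4dt_k$. Taking $\eta=1/(8C_1d)$ in \eqref{eq:key} gives
\[
0\le q_k(u)-u^\T Lu\le t_\ast+t_k/2=t_{k+1}.
\]
Each entry before thresholding is therefore within $t_{k+1}$ of $L_{ij}$. Thresholding removes all entries outside $E$ and leaves an error of at most $2t_{k+1}$. Symmetry holds because $q_k(-u)=q_k(u)$.

Finally, $t_k\le2t_\ast+2^{-k}$. The procedure thus stops, with an error of at most $6t_\ast$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\epsilon=C\sqrt{\tau\log p/N}$. By the assumption on $N$, we may suppose that $(d+2)\epsilon^2\le1/4$. Apply Lemma~\ref{lem:conc} of Appendix~\ref{app:conc} to the list of vectors $e_k$ and $Le_k$, $1\le k\le p$.

On the resulting event, $\|Le_k\|_S^2\le\frac32\Sigma_{kk}\le2\kappa$, so $Le_k\in\cK_0$. If $\|a\|_0\le d$ and $\|a\|_S^2\le2\kappa$, then $\|a\|_Y^2\le4\kappa$. Consequently
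\[
|e_k^\T LZa|\le\sqrt{d+1}\,\epsilon\,\|Le_k\|_Y\|a\|_Y\le2\kappa\sqrt{d+1}\,\epsilon .
\]
Both bounds on $a$ extend to $\cK_0$ by convexity. Hence $(\cK_0,C\sqrt d\,\epsilon)$ is valid.

Lemma~\ref{lem:sdp} now gives (a) and (b), because $\Lambda(1/(8C_1d))^2\le Cd^{12\kappa}$. In the diagonal case this factor is at most $C\log^2(2d)$, and $\nu_\Theta\le1$. Part (c) follows from (b).\qed

\subsection{Proof of Theorem~\ref{thm:diag}}\label{app:diag}

Every node has at most $1/\beta$ neighbors. After decreasing $d$ if necessary, we may assume $d\beta\le2$. Set
\[
\epsilon=\frac{c_0\beta}{\log^3(2d)},\qquad \ell=\log(e/\epsilon),
\]
where $c_0\le1/4$ is chosen at the end. No constant $C$ in Steps 1--4 depends on $c_0$. Note that $d\epsilon\le1/2$ and $(d+2)\epsilon^2\le1/4$.

Let $s_j=j\beta$ and $\mu_j=\min\{1,1/s_j\}$ for $1\le j\le\lceil\beta^{-2}\rceil$. Then
\begin{equation}\label{eq:grid}
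\beta\sum_j\mu_j\le1+\log(2/\beta)\le C\ell .
\end{equation}
Take the vectors of Lemma~\ref{lem:approx} at accuracy $\eta=\epsilon$. They satisfy $\|x^k_{s_j}\|_1\le R_j:=C\ell\mu_j$. Define the deterministic vectors
\[
\phi_k=\frac{2\beta}\pi\sum_j\tilde w^k_{s_j}.
\]
We work on the event of Lemma~\ref{lem:conc} for the list $e_k,Le_k,\phi_k$, $1\le k\le p$. As in Appendix~\ref{app:main}, the pair $(\cK_0,C\sqrt d\,\epsilon)$ is valid, and $\|a\|_Y\le2\sqrt\kappa$ on $\cK_0$.

\smallskip
\emph{Step 1: $\phi_k$ is close to the $k$th column.} Let $d_k=\|Le_k\|_0$. We claim that
\begin{equation}\label{eq:center}
\|Le_k-\phi_k\|_Y\le C/\sqrt{d_k}.
\end{equation}
By \eqref{eq:w} and \eqref{eq:grid}, replacing each $\tilde w^k_{s_j}$ by $A_{s_j}^{-1}e_k$ changes $\phi_k$ by at most $C\epsilon\ell\le C/\sqrt d$ in $\|\cdot\|_Y$. After this replacement, \eqref{eq:spectral} shows that the distance to $Le_k$ is $\|\psi(B)\Sigma^{1/2}e_k\|_2$, where
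\[
\psi(\lambda)=1-\frac{2\beta}\pi\sum_j\frac{\lambda}{1+s_j^2\lambda^2}.
\]
The summand decreases in $s_j$. Comparing the sum with the integrals over $(0,\infty)$ and $(\beta,1/\beta)$ gives
\[
0\le\psi(\lambda)\le\beta\lambda+\min\{1,\beta/\lambda\}.
\]
The spectrum of $B$ lies in $(0,2]$, where this implies $\psi(\lambda)^2\le28/(1+\lambda/\beta)$. Since $\Sigma$ is diagonal and $I\preceq\Sigma\preceq\kappa I$,
\[
\|\psi(B)\Sigma^{1/2}e_k\|_2^2\le28\,e_k^\T\Sigma(\Sigma+L/\beta)^{-1}\Sigma e_k\le28\kappa^2\,e_k^\T(I+L/\beta)^{-1}e_k .
\]
For real $v$, diagonal dominance gives $v^\T Lv\ge\sum_{i<j}|L_{ij}|(|v_i|-|v_j|)^2$. Sum the inequality $v_k^2\le2v_i^2+2(|v_k|-|v_i|)^2$ over $i$ in the support of $Le_k$. This yields $d_kv_k^2\le2v^\T(I+L/\beta)v$. Hence $e_k^\T(I+L/\beta)^{-1}e_k\le2/d_k$, which proves \eqref{eq:center}.

It follows that $\|\phi_k\|_Y\le C$. By Lemma~\ref{lem:conc}, we also have $\|Le_k-\phi_k\|_S\le C_2/\sqrt{d_k}$ for a constant $C_2$.

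\smallskip
\emph{Step 2: estimating $\phi_k$.} Let $(\cK,\delta)$ be valid, with $\cK=-\cK\subseteq\cK_0$ and $\delta\ge\epsilon$. Compute
\[
\hat w^k_j\in\operatorname*{arg\,max}_{w\in R_j\cK}\big\{2e_k^\T w-w^\T(S+s_j^2\Theta)w\big\},\qquad
\hat\phi_k=\frac{2\beta}\pi\sum_j\hat w^k_j .
\]
Fix $k$ and $j$, and write $s=s_j$ and $v=\hat w^k_j-\tilde w^k_s$. The vector $\tilde w^k_s=Lx^k_s$ lies in $R_j\cK$, so $v\in2R_j\cK$. Optimality of $\hat w^k_j$, together with \eqref{eq:w} and validity, gives
\begin{align*}
\|v\|_S^2+s^2\|v\|_\Theta^2
&\le2v^\T A_s(A_s^{-1}e_k-\tilde w^k_s)-2v^\T ZLx^k_s\\
&\le C\epsilon\mu_j\big(R_j+s\|v\|_\Theta\big)+4R_j^2\delta .
\end{align*}
Absorbing the term $s\|v\|_\Theta$ into the left-hand side gives $\|v\|_S^2\le CR_j^2\delta$. By \eqref{eq:grid}, there is a constant $C_3$ such that
\[
\|\hat\phi_k-\phi_k\|_S\le R:=C_3\ell^2\sqrt\delta .
\]

\smallskip
\emph{Step 3: shrinking the set.} Let $\cK'$ be the convex hull of all vectors $\pm a$ with the following property. For some node $k$ and some set $T$ with $1\le|T|\le d$, the vector $a$ is supported on $T$ and satisfies
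\[
\|a\|_S^2\le2\kappa,\qquad\|a-\hat\phi_k\|_S\le R+C_2/\sqrt{|T|}.
\]
Then $\cK'=-\cK'\subseteq\cK_0$. By Steps 1 and 2, $\cK'$ contains every column of $L$.

For such a vector $a$ and any node $i$, the vectors $a-\phi_k$ and $Le_i$ lie in the span of $|T|+2$ members of our list. Lemma~\ref{lem:conc} first gives $\|a-\phi_k\|_Y\le C(R+|T|^{-1/2})$. It then gives
\[
|e_i^\T LZa|\le|e_i^\T LZ\phi_k|+|e_i^\T LZ(a-\phi_k)|
\le C\epsilon+C\sqrt d\,\epsilon\ell^2\sqrt\delta\le\frac\delta2+\delta_\ast,
\]
where $\delta_\ast=C(\epsilon+d\epsilon^2\ell^4)\ge\epsilon$. So $(\cK',\delta/2+\delta_\ast)$ is valid.

\smallskip
\emph{Step 4: conclusion.} Start from $(\cK_0,C\sqrt d\,\epsilon)$ and repeat Steps 2 and 3 a total of $\lceil\log_2d\rceil$ times. This defines the pair $(\cK,\delta)$ of the theorem. It is valid, and $\delta\le C\delta_\ast$.

Put $x=d\epsilon\le1/(2\log^3(2d))$. Then $\ell=\log(ed)+\log(1/x)$, so
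\[
x\ell^4\le8x\log^4(ed)+8x\log^4(1/x)\le C\log(2d).
\]
Hence $\delta\le C\epsilon\log(2d)$. By Lemma~\ref{lem:sdp}, $\widehat L$ is supported on $E$ and
\[
\|\widehat L-L\|_\infty\le C\epsilon\log^3(2d)=Cc_0\beta .
\]
Choose $c_0$ so that the last quantity is at most $\beta/2$. The assumed lower bound on $N$ is the one that Lemma~\ref{lem:conc} requires for this $\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:free}}

Take the vectors of Lemma~\ref{lem:approx} at accuracy $\eta=\sqrt\rho$. Put $\epsilon^2=\rho^{1+\gamma}/d$ and $\theta=\sqrt{2K}\,\epsilon$. Then $\epsilon\le\rho$ and $\theta^2\le C\rho\le1/16$.

Since $\int_0^\infty m_i(s)^2ds=2L_{ii}$, equations \eqref{eq:integral} and \eqref{eq:w} give $\int_0^\infty\|\tilde w^i_s\|_{A_s}^2ds\le CL_{ii}$. By the Cauchy--Schwarz inequality, the matrices $W_{ij}=\int_0^\infty\tilde w^i_s(\tilde w^j_s)^\T ds$ satisfy
\[
\|\Sigma_Y^{1/2}W_{ij}\Sigma_Y^{1/2}\|_F\le C(L_{ii}L_{jj})^{1/2}.
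\]
Apply Lemma~\ref{lem:conc} to these matrices and to the list $e_1,\dots,e_p$.

Let $u$ be any real vector with at most two non-zero entries. Write $|u|^2=\sum_iu_i^2L_{ii}$, and put
\[
\tilde w_s=\sum_iu_i\tilde w^i_s,\qquad r_s=\|\tilde w_s-A_s^{-1}u\|_{A_s}.
\]
Then $\|\tilde w_s\|_0\le K$. Simultaneously for all such $u$,
\begin{equation}\label{eq:three}
\int_0^\infty r_s^2\,ds\le C\rho|u|^2,\quad
\int_0^\infty\|\tilde w_s\|_Y^2\,ds\le C|u|^2,\quad
\Big|\int_0^\infty\tilde w_s^\T Z\tilde w_s\,ds\Big|\le C\epsilon|u|^2 .
\end{equation}

The objective in the definition of $\bar q(u)$ is
\[
G_s(w)=u^\T A_s^{-1}u-\|w-A_s^{-1}u\|_{A_s}^2-w^\T Zw .
\]
For $\|w\|_0\le K$, put $v=w-\tilde w_s$. Then $\|w-A_s^{-1}u\|_{A_s}^2\ge\frac12\|v\|_Y^2-r_s^2$. Lemma~\ref{lem:conc} also gives
\[
|w^\T Zw-\tilde w_s^\T Z\tilde w_s|\le2\theta\|v\|_Y\|\tilde w_s\|_Y+\theta\|v\|_Y^2\le\tfrac12\|v\|_Y^2+4\theta^2\|\tilde w_s\|_Y^2 .
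\]
These two inequalities bound $G_s(w)$ from above. The choice $w=\tilde w_s$ bounds its maximum from below. Together they yield
\[
\Big|\max_{\|w\|_0\le K}G_s(w)-u^\T A_s^{-1}u+\tilde w_s^\T Z\tilde w_s\Big|\le r_s^2+4\theta^2\|\tilde w_s\|_Y^2 .
\]
Integrating, and using \eqref{eq:integral} and \eqref{eq:three}, we get $|\bar q(u)-u^\T Lu|\le C\rho|u|^2$.

The choice $u=e_i$ proves the diagonal case. For small $\rho$, it also gives $\bar L_{ii}/L_{ii}\in[1/2,2]$, so $|u_\pm|^2\le4$. The off-diagonal case now follows from
\[
u_+^\T Lu_+-u_-^\T Lu_-=4L_{ij}/(\bar L_{ii}\bar L_{jj})^{1/2}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For $i<j$, let $L^{ij}=\frac12I+\beta(e_i-e_j)(e_i-e_j)^\T$. These matrices have the stated properties. By Lemma~\ref{lem:filter}(a), $V$ is invertible, so observing the data is equivalent to observing $\frac12(\widetilde Y_1,\dots,\widetilde Y_n)$.

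Under $L=\frac12I$, this vector has law $\mathcal N(0,\Gamma)$. Under $L^{ij}$, it has law $\mathcal N(0,U\Gamma U)$, where
\[
U=I-\alpha P,\qquad P=I_n\otimes\tfrac12(e_i-e_j)(e_i-e_j)^\T,\qquad\alpha=\frac{4\beta}{1+4\beta}\le\frac12 .
\]
The matrix $P$ is a projection of rank $n$, and $I\preceq\Gamma\preceq\kappa I$. Therefore
\begin{align*}
\mathrm{KL}\big(\mathcal N(0,U\Gamma U)\,\|\,\mathcal N(0,\Gamma)\big)
&=n\big(-\alpha-\log(1-\alpha)\big)+\frac{\alpha^2}2\Tr(\Gamma^{-1}P\Gamma P)\\
&\le n\alpha^2(1+\kappa/2)\le24\kappa n\beta^2 .
\end{align*}
For a uniformly random pair $i<j$, the same quantity bounds the mutual information between the pair and the data. By Fano's inequality, the average error probability is at least
\[
1-\frac{24\kappa n\beta^2+\log2}{\log\binom p2}\ge\frac12 ,
\]
since $\binom p2\ge\max\{p,16\}$.\qed

\section{Concentration results for the filtered covariance}\label{app:conc}

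\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Since $gI\preceq f_X\preceq hI$, the covariance of $(X_1,\dots,X_n)$ lies between $T_n(g)\otimes I$ and $T_n(h)\otimes I$. Hence $I\preceq\Gamma\preceq\kappa I$ and $\Sigma\succeq I$. Moreover,
\[
\mathbb E[\widetilde X_a\widetilde X_a^\T]=\int_{-\pi}^{\pi}\Big|\sum_tV_{ta}e^{\ii t\omega}\Big|^2f_X(\omega)\,d\omega .
\]
This matrix is diagonal if $f_X$ is. Its absolute row sums are at most $(V^\T T_n(h)V)_{aa}\le\kappa$. Averaging over $a$ proves \eqref{eq:P}. Part (a) follows from $T_n(h)\preceq\kappa T_n(g)$.

For (b), let $\chi$ be the indicator of $\{g\ge a_0\}$. The eigenvalues of $T_n(\chi)/2\pi$ lie in $[0,1]$ and have mean at least $\theta$. So at least $\theta n/2$ of them are at least $\theta/2$. The eigenvalues of $T_n(h)/2\pi$ have mean at most $a_1$, so at most $\theta n/4$ of them exceed $4a_1/\theta$.

Intersecting the two spectral subspaces gives a subspace of dimension at least $\theta n/4$ on which
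\[
v^\T T_n(h)v\le\frac{8a_1}{a_0\theta^2}\,v^\T T_n(g)v .
\]
The Courant--Fischer theorem completes the proof.
\end{proof}

\begin{lemma}[Relative concentration]\label{lem:conc}
Fix a deterministic list of at most $3p$ real vectors and a deterministic family of at most $p^2$ real matrices. Let $0<\epsilon\le1$ and $N\ge C\tau\epsilon^{-2}\log p$. With probability at least $1-p^{-\tau}$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|a^\T Za'|\le\sqrt j\,\epsilon\|a\|_Y\|a'\|_Y$ whenever $j\le\epsilon^{-2}$ and $a,a'$ lie in a subspace spanned by at most $j$ vectors of the list;
\item $|\Tr(WZ)|\le\epsilon\|\Sigma_Y^{1/2}W\Sigma_Y^{1/2}\|_F$ for every matrix $W$ in the family.
\end{enumerate}
\end{lemma}

\begin{proof}
The Hanson--Wright inequality \cite{rv} states that, for a standard Gaussian vector $\xi$, a real matrix $A$ and a universal constant $c>0$,
\[
\mathbb P\big(|\xi^\T A\xi-\Tr A|>x\big)\le2\exp\big(-c\min\{x^2/\|A\|_F^2,\ x/\|A\|_2\}\big).
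\]
Let $W'=L^{-1}WL^{-1}$. Then $\Tr(WS)$ has the law of $\xi^\T A\xi$ with $A=N^{-1}\Gamma^{1/2}(I_N\otimes W')\Gamma^{1/2}$. By \eqref{eq:P},
\[
\|A\|_F\le\frac{\kappa\|W'\|_F}{\sqrt N},\qquad\|A\|_2\le\frac{\kappa\|W'\|_F}{N}.
\]
Also $\|W'\|_F\le\|\Sigma^{1/2}W'\Sigma^{1/2}\|_F=\|\Sigma_Y^{1/2}W\Sigma_Y^{1/2}\|_F$. Thus, for $0<x\le1$,
\begin{equation}\label{eq:hw}
\mathbb P\big(|\Tr(WZ)|>x\|\Sigma_Y^{1/2}W\Sigma_Y^{1/2}\|_F\big)\le2e^{-cNx^2}.
\end{equation}
For (b), take $x=\epsilon$.

For (a), there are at most $(3p)^j$ subspaces to consider for each $j$. The $\|\cdot\|_Y$-unit sphere of each has a $1/4$-net of size at most $9^j$. The norm of the symmetric form $Z$ on the subspace is at most twice the maximum of $|a^\T Za|$ over this net. Apply \eqref{eq:hw} with $W=aa^\T$ and $x=\sqrt j\,\epsilon/2$. The total failure probability is at most
\[
2p^2e^{-cN\epsilon^2}+\sum_{j\ge1}2(27p)^je^{-cNj\epsilon^2/4}\le p^{-\tau}.\qedhere
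\]
\end{proof}

\end{document}
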